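# A Sharp Log-Star Rate for Martingale Posteriors of the Ornstein–Uhlenbeck Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the score-based martingale posterior of a discretely observed diffusion can be approximated, uniformly in the number of iterations. For an algorithm with time step $\Delta$, Yao, Jasra and Jiang obtain a mean square error of $\mathcal O(\Delta)$ under assumptions that they leave unverified. We find the true order for their first example: the scalar Ornstein–Uhlenbeck process, with unconstrained parameter updates, a fixed auxiliary process and polynomially decaying step-sizes. The recursion without discretization converges almost surely, but its limit exceeds $t$ with probability of order $2^{-\log^*t}$. With probability of order $2^{-\log^*(1/\Delta)}$, the discretized algorithm reaches a parameter at which its next step is undefined. If it is stopped there, its mean square error, truncated at one and minimized over all couplings, has this same order. This decay is slower than the reciprocal of any fixed iterate of the logarithm. The lower bound extends to every approximation whose iterates are floating-point numbers with polynomially many digits.

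**Keywords**: Martingale Posteriors, Diffusion Bridges, Time Discretization, Lower Bounds.

## 1 Introduction

Consider the Ornstein–Uhlenbeck (OU) process
$$dX_t=-\theta X_t\,dt+dW_t,\qquad \theta\in\mathbb R,\tag{1.1}$$
with observations $x_0,\dots,x_T$ at unit times. A score-based martingale posterior [2, 3] quantifies the uncertainty about $\theta$ by running a stochastic gradient recursion, first on the data and then on observations simulated at the current parameter. The posterior is the law of the limit.

Yao, Jasra and Jiang [14] implement this idea for diffusions with guided bridges [10, 12], discretized with step $\Delta_l=2^{-l}$. They call the algorithm **MPD**, and its version without discretization the perfect **MPD**. Their theorem compares the two sequences of iterates. Under a coupling assumption and a forgetting assumption, it states that
$$\sup_{n\ge1}\check{\mathbb E}\big[|\theta_n^l-\theta_n|^2\big]\le C\Delta_l .\tag{1.2}$$
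The assumptions are not verified for any model. It is therefore natural to ask which bound holds without them.

We answer this question for (1.1), which is Example 1 of [14] after rescaling. Let $\exp^{(j)}$ and $\log^{(j)}$ denote $j$-fold iterates, and set
$$\log^*t=\min\{j\ge0:\exp^{(j)}(1)\ge t\},\qquad \varepsilon_l=2^{-\log^*(1/\Delta_l)} .$$
We consider the unconstrained recursion with a fixed auxiliary OU process and polynomially decaying step-sizes. **MPD** can reach a parameter at which its next step is undefined, and we stop it there. We prove that the best possible bound on the truncated mean square error has order exactly $\varepsilon_l$. To halve $\varepsilon_l$, one must replace the number of grid points by its exponential. We also prove that the perfect **MPD** converges almost surely, although its iterates are eventually not integrable, and we find the order of the tail of its limit.

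Earlier theory for parametric martingale posteriors uses conditions that make the recursion bounded in $L_2$. Cui and Walker [2] bound the Fisher information or normalize by it, and Fong and Yiu [4] impose moment conditions on the natural gradient. Score recursions have since been studied for von Mises–Fisher models [13] and neural networks [15]. In our setting the simulated observations feed back into the size of later scores, and $L_2$-boundedness fails.

The idea of following a rare, self-reinforcing trajectory comes from Hutzenthaler, Jentzen and Kloeden [7], who used it to prove divergence of the moments of Euler's method. Power-law tails are known for stochastic gradient methods [6], and very slow rates are known for equations with specially constructed coefficients [5, 9]. Here the diffusion is linear, and the upper and lower bounds match. We know of no earlier result of this kind for martingale posteriors.

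Section 2 reviews the construction and the bound (1.2). Section 3 specifies the two algorithms for (1.1), Section 4 states the results, and Section 5 lists open questions. All proofs are in Appendix A.

## 2 Review

### 2.1 Guided Bridges

Put $v_\theta(s)=\int_0^se^{-2\theta u}du$. The transition density $f_\theta(\cdot|x)$ of (1.1) over unit time is that of $\mathcal N(e^{-\theta}x,v_\theta(1))$. As in [14, Example 1], the auxiliary process is an OU process with a fixed parameter $\kappa$. For an end point $x'$, define
$$G(t)=\frac{e^{-\kappa(1-t)}}{v_\kappa(1-t)},\qquad H(t)=\frac{e^{-2\kappa(1-t)}}{v_\kappa(1-t)},\qquad r(t,y)=G(t)x'-H(t)y .$$
The guided process with parameter $z$, started at $X_0^z=x$, and its log-weight are
$$dX_t^z=\{-zX_t^z+r(t,X_t^z)\}dt+dW_t,\qquad \Psi_z=(\kappa-z)\int_0^1X_t^z\,r(t,X_t^z)\,dt .$$
We regard both as functions of $\omega=(W,x')$, and write $S_z=\partial_z\Psi_z$. With $\mathbb W$ the Wiener measure, set
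$$\pi_\theta(d\omega|x)\propto e^{\Psi_\theta}f_\kappa(x'|x)\,\mathbb W(dW)\,dx',\qquad \pi_\theta(dW|x,x')\propto e^{\Psi_\theta}\,\mathbb W(dW).\tag{2.1}$$
By [10, Theorems 1 and 2], the law of the OU bridge is equivalent to that of the guided process, with density $e^{\Psi_\theta}f_\kappa(x'|x)/f_\theta(x'|x)$. Thus $X^\theta$ is the process (1.1) under $\pi_\theta(\cdot|x)$, and it is the corresponding bridge under $\pi_\theta(\cdot|x,x')$.

### 2.2 The Existing Error Bound

The forgetting assumption behind (1.2) concerns two copies of the perfect recursion, started from $\theta$ and $\theta'$. It requires the difference of their means after $n$ steps to be summable in $n$. For martingales this difference is always $\theta-\theta'$, so the assumption cannot hold. Our results therefore do not contradict the implication proved in [14]. They show what replaces its conclusion for (1.1).

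## 3 Score-Based Martingales for the OU Process

### 3.1 Assumptions

The integer $T\ge0$ and the real numbers $x_0,\dots,x_T$, $\theta_0$ and $\kappa$ are arbitrary and fixed. We make one assumption.

**(H)** The step-sizes $\gamma_k$ are non-increasing, and $ck^{-1}\le\gamma_k\le Ck^{-\alpha}$ for some $c,C>0$ and $\alpha\in(1/2,1]$.

A general OU process with known mean and volatility, observed with gap $h$, reduces to (1.1). The parameter becomes $h\theta$ and the step-size becomes $h^2\gamma_k$. Example 1 of [14] corresponds to $\kappa=1$ and $\gamma_k=1.2/(k+50)$.

### 3.2 Perfect Method

Set $X_0=x_0$. Step $k\ge1$ is as follows.

1. If $k\le T$, set $X_k=x_k$ and draw $\omega_k\sim\pi_{\theta_{k-1}}(\cdot|x_{k-1},x_k)$. If $k>T$, draw $\omega_k\sim\pi_{\theta_{k-1}}(\cdot|X_{k-1})$ and let $X_k$ be its end point.
2. Independently draw $\omega_k'\sim\pi_{\theta_{k-1}}(\cdot|X_{k-1})$.
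3. Set $\theta_k=\theta_{k-1}+\gamma_k\{S_{\theta_{k-1}}(\omega_k)-S_{\theta_{k-1}}(\omega_k')\}$.

### 3.3 Time Discretized Method

Write $\Delta=\Delta_l$, $N=1/\Delta$ and $t_j=j\Delta$. Starting from $X_0^{z,l}=x$, define
$$X_{j+1}^{z,l}=X_j^{z,l}+\{-zX_j^{z,l}+r(t_j,X_j^{z,l})\}\Delta+W_{t_{j+1}}-W_{t_j},\qquad 0\le j\le N-2,$$
$$\Psi_z^l=(\kappa-z)\Delta\sum_{j=0}^{N-1}X_j^{z,l}\,r(t_j,X_j^{z,l}),\qquad S_z^l=\partial_z\Psi_z^l .$$
Define $\pi^l$ by (2.1) with $\Psi^l$ in place of $\Psi$. **MPD** is the recursion of Section 3.2 with $(\pi^l,S^l)$ in place of $(\pi,S)$ and $\theta_0^l=\theta_0$.

The un-normalized measure $\pi_\theta^l(\cdot|x)$ may have infinite mass. Its mass is finite exactly when a quadratic form that does not depend on $x$ is positive definite. Let $\Theta_l$ be the set of such $\theta$. Define the *breakdown time*
$$\zeta_l=\inf\{k:\theta_k^l\notin\Theta_l\}.$$
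No further step is defined at $\zeta_l$, and we set $\theta_n^l=\theta_{\zeta_l}^l$ for $n>\zeta_l$. Theorem 4.3 treats other responses to a breakdown.

## 4 Theoretical Results

Constants may depend on the data, $\theta_0$, $\kappa$ and the step-sizes. We first describe the perfect **MPD**.

**Theorem 4.1.** *Assume (H). Then $\theta_n$ converges almost surely to a limit $\theta^\star\in[0,\infty)$. There are $c,C>0$ such that, for all $t\ge1$,*
$$c\,2^{-\log^*t}\le\mathbb P(\theta^\star>t)\le C\,2^{-\log^*t}.$$
*Moreover, $\mathbb E|\theta_n|^p=\infty$ for all $p>0$ and $n\ge T+3$.*

The posterior therefore exists, although $(\theta_n)$ is not a martingale. The next theorem is our main result.

**Theorem 4.2.** *Assume (H). There are $c,C>0$ such that the following hold for all large $l$.*

1. *$c\,\varepsilon_l\le\mathbb P(\zeta_l<\infty)\le C\varepsilon_l$.*
2. *Every coupling of the two algorithms satisfies $\sup_n\check{\mathbb E}\big[1\wedge|\theta_n^l-\theta_n|^2\big]\ge c\,\varepsilon_l$.*
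3. *Some coupling satisfies $\check{\mathbb E}\big[1\wedge\sup_n|\theta_n^l-\theta_n|^2\big]\le C\varepsilon_l$.*

One might change the numerical scheme, or discard the runs that break down. The following result limits both remedies.

**Theorem 4.3.** *Assume (H). There is $c>0$ with the following properties.*

1. *Fix $m\in\mathbb N$. Let $\hat\theta_n^l$ be any real random variables such that $\mathbb P\big(|\hat\theta_n^l|>\exp^{(m)}(n/\Delta_l)\big)\le\Delta_l$ for all $n,l\ge1$. For large $l$ and $n=T+m+2+\log^*(1/\Delta_l)$, every coupling satisfies*
$$\check{\mathbb P}\big(|\hat\theta_n^l-\theta_n|\ge1\big)\ge c\,2^{-m}\varepsilon_l .$$
2. *Let $\varphi\ge0$ be Lipschitz and compactly supported, with $\mathbb E[\varphi(\theta^\star)]>0$. For large $l$,*
$$\liminf_{n\to\infty}\mathbb E[\varphi(\theta_n^l)\mid\zeta_l>n]\ge(1+c\,\varepsilon_l)\,\mathbb E[\varphi(\theta^\star)].$$

By Markov's inequality, part 1 covers every algorithm that returns $\hat\theta_n^l$ as a floating-point number whose expected number of digits is polynomial in $n/\Delta_l$. Part 2 shows that discarding runs moves the error into the bulk of the posterior.

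Tails of log-star type are not an artefact of the bridges. Let $\vartheta_n$ be the iterates of the exact method of [14, Section 3.2], whose increments are $\gamma_k\,\partial_\theta\log f_\theta(X_k|X_{k-1})$ at $\theta=\vartheta_{k-1}$.

**Proposition 4.4.** *Assume (H). There is $c>0$ such that $\mathbb P(\liminf_n\vartheta_n>t)\ge c\,4^{-\log^*t}$ for all $t\ge1$.*

Informally, the mechanism behind the theorems is as follows. At $\theta_k=-M$ the model is explosive, and the next increment has size roughly $e^M$ and a fair random sign. After a positive increment, the model reverts to its mean so quickly that the parameter hardly moves again. After a negative one, the situation repeats with $e^M$ in place of $M$. Each exponentiation thus costs a factor $1/2$ in probability. For the upper bounds we must show that no other route to large values is more likely. We must also control the recursion for all time near $\theta=0$, where the observations are not ergodic.

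## 5 Summary and Future Work

For the unconstrained OU recursion under (H), the truncated uniform-in-time error of the stopped **MPD** has order exactly $\varepsilon_l$. This model is smooth, Lipschitz and uniformly elliptic. Those conditions alone therefore cannot give a polynomial rate, or even a logarithmic one.

Our constants can be very small when the data place $\theta_T$ far above zero, so the results are compatible with the simulations in [14]. The effect also requires that the iterates can become negative. This is so for the algorithm as stated in [14], although the parameter of its Example 1 is declared positive. Projecting, reparametrizing or normalizing the perfect recursion defines a different posterior, which we do not analyse.

It would be useful to know which of these changes restore a polynomial rate, and how our constants depend on $T$ near a unit root. We have also not proved an upper bound matching Proposition 4.4.

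## Appendix A: Theoretical Exposition

### A.1 Notations and Conventions

Positive constants $c,C$ may change from line to line. We write $\theta^-=\max(-\theta,0)$, and $\mathbb P_k,\mathbb E_k$ for conditioning on the first $k$ steps.

A function is *negligible* if it is at most $C/\log^{(m)}a$ for some fixed $m$ and all large $a$. The symbol $\mathsf n(a)$ denotes such a function, which may also change from line to line. Note that $\mathsf n(a)=o(b^{-\log^*a})$ for every $b>1$.

A random variable is *quadratic* if it is an $L_2$-limit of polynomials of degree at most two in a Gaussian family. If $Q\ne0$ is quadratic, then
$$\|Q\|_p\le(p-1)\|Q\|_2\quad(p\ge2),\qquad \mathbb P(|Q|\le\delta\|Q\|_2)\le C\delta^{1/2}\quad(\delta>0).\tag{A.1}$$
The first inequality is hypercontractivity [8, Chapter 5]. The second is the Carbery–Wright inequality [1, Theorem 8], with a universal constant.

We use the quantities
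$$Z_k=\max\{|\theta_k|,(\gamma_{k+1}|X_k|)^{1/2}\},\qquad \tau_a=\inf\{k\ge0:Z_k>a\},$$
$$w_k=\gamma_{k+1}^2(1+X_k^2),\qquad U_k=\gamma_{k+1}^2X_k^2+3\sum_{j>k}\gamma_j^2 .$$
For $k\ge T$, the increment $\theta_{k+1}-\theta_k$ is conditionally a difference of two independent copies of a quadratic variable, so it is symmetric. We denote its conditional variance by $\sigma_k^2$. The same notation is used for **MPD**.

### A.2 One Step of the Algorithms

**Lemma A.1.** *Let $K\ge2$ and $|\theta|,|x|\le K$. Let $\pi$ be either $\pi_\theta(\cdot|x)$, or $\pi_\theta(\cdot|x,x')$ with $|x'|\le K$. Write $\|\cdot\|$ for the norm of $L_2(\pi)$. There is $C$ such that $\|S_\theta\|\le e^{CK}$ and the following holds. If*
$$\eta:=e^{CK}(\Delta^{1/3}+|\theta'-\theta|)\le1,$$
*then $\theta'\in\Theta_l$, $\|S_{\theta'}^l-S_\theta\|\le\eta$ and $\|d\pi_{\theta'}^l/d\pi-1\|\le\eta$.*

*Proof.* Write $\lesssim$ for inequality up to a factor $e^{CK}$. The process $X=X^\theta$ satisfies $\|X_t\|\lesssim1$ and $\|X_t-X_u\|\lesssim|t-u|^{1/2}$. For the bridge, this follows from its representation $O_t+(x'-O_1)\sinh(\theta t)/\sinh\theta$, where $O$ is the OU process.

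Let $z$ be complex with $|z-\theta|\le1$. The difference $D=X^z-X$ solves $D'=-(z+H)D-(z-\theta)X$, so
$$D_t=-(z-\theta)\int_0^te^{-z(t-u)}\frac{v_\kappa(1-t)}{v_\kappa(1-u)}X_u\,du.\tag{A.2}$$
Hence $\|D_t\|\lesssim(1-t)|\log(1-t)|$ and $\|D_t'\|\lesssim1+|\log(1-t)|$. Thus $X^z$ satisfies the same two bounds as $X$, and $X_1^z=x'$.

The functions $G(t)-(1-t)^{-1}$ and $H(t)-(1-t)^{-1}$ are smooth on $[0,1]$. Therefore $r_t=r(t,X_t^z)$ satisfies $\|r_t\|\lesssim(1-t)^{-1/2}$. It also satisfies $\|r_t-r_{t_j}\|\lesssim\Delta^{1/2}/(1-t_j)$ for $t\in[t_j,t_{j+1}]$ and $j\le N-2$. Consequently
$$\sum_{j=0}^{N-1}\int_{t_j}^{t_{j+1}}\|r_t-r_{t_j}\|\,dt\lesssim l\Delta^{1/2}.$$
The Euler error $e_j=X_j^{z,l}-X_{t_j}^z$ obeys
$$e_{j+1}=\{1-\Delta(z+H(t_j))\}e_j+\int_{t_j}^{t_{j+1}}\{z(X_t^z-X_{t_j}^z)-(r_t-r_{t_j})\}\,dt .$$
The factor multiplying $e_j$ has modulus at most $1+CK\Delta$. So $\|e_j\|\lesssim l\Delta^{1/2}$ and $\Delta\sum_{j<N}H(t_j)\|e_j\|\lesssim l^2\Delta^{1/2}$.

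All these variables are Gaussian, so the same bounds hold in $L_4$. Hölder's inequality gives $\|\Psi_z\|\lesssim1$ and $\|\Psi_z^l-\Psi_z\|\lesssim l^2\Delta^{1/2}\lesssim\Delta^{1/3}$. Both log-weights are holomorphic in $z$. Cauchy's estimates on $|z-\theta|\le1/2$ then give $\|S_\theta\|\lesssim1$ and
$$\|\Psi_{\theta'}^l-\Psi_\theta\|+\|S_{\theta'}^l-S_\theta\|\lesssim\Delta^{1/3}+|\theta'-\theta| .$$
Finally, $Q=\Psi_{\theta'}^l-\Psi_\theta$ is quadratic. If $\|Q\|$ is small, (A.1) gives
$$\|e^Q-1\|\le\sum_{n\ge1}\frac{(2n\|Q\|)^n}{n!}\le C\|Q\| .$$
Since $\pi_{\theta'}^l\propto e^Q\pi$, the lemma follows on enlarging $C$. ∎

**Lemma A.2.** *Under $\pi_\theta(\cdot|x)$, the variance of $S_\theta$ has the form $A(\theta)x^2+B(\theta)$. There is $L=L(\theta,x)$ such that $\mathbb P(y\le S_\theta\le y+1)\ge e^{-Ly}$ for all $y\ge L$. For $k\ge T$,*
$$c(1+|\theta_k|)^{-3}e^{2\theta_k^-}w_k\le\sigma_k^2\le Ce^{2\theta_k^-}w_k,\tag{A.3}$$
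$$\gamma_{k+1}^2\mathbb E_k[X_{k+1}^2]\le C(1+|\theta_k|)\sigma_k^2,\tag{A.4}$$
$$\sigma_k^2\le C\gamma_{k+1}^2(\theta_k^{-3}X_k^2+1)\qquad\text{if }\theta_k\ge1.\tag{A.5}$$

*Proof.* Write $dX=-\theta X\,dt+d\bar W$, where $\bar W$ is a Brownian motion under $\pi_\theta(\cdot|x)$. Let $Y=\partial_zX^z|_{z=\theta}$ and $r_t=r(t,X_t)$. By (A.2), $Y$ is adapted to $X$. Direct differentiation gives
$$G'=(H+\kappa)G,\qquad H'=(H+2\kappa)H.\tag{A.6}$$
Hence
$$dr=\{(H+\kappa)r+(\theta-\kappa)HX\}dt-H\,d\bar W,\qquad dY=-\{X+(\theta+H)Y\}dt .$$
The end point $x'$ enters only through terms of finite variation, so
$$d(rY)=\{-Xr+(\kappa-\theta)(Yr-HXY)\}dt-HY\,d\bar W .$$
The $dt$ term integrates to $S_\theta$. Also $Y_0=0$, and $r_tY_t\to0$ in $L_1$ as $t\to1$ by the estimates in the preceding proof. Therefore $S_\theta=\int_0^1HY\,d\bar W$. Using (A.2), this becomes
$$S_\theta=-\int_0^1\Big\{xe^{-\theta t}\chi(0,t)+\int_0^te^{-\theta(t-u)}\chi(u,t)\,d\bar W_u\Big\}d\bar W_t,$$
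where
$$\chi(u,t)=e^{-2\kappa(1-t)}\int_u^t\frac{ds}{v_\kappa(1-s)}\asymp\log\frac{1-u}{1-t}.$$
The Itô isometry gives
$$A(\theta)=\int_0^1e^{-2\theta t}\chi(0,t)^2dt,\qquad B(\theta)=\int_0^1\!\!\int_0^te^{-2\theta(t-u)}\chi(u,t)^2\,du\,dt .$$
Clearly $A,B\le Ce^{2\theta^-}$. As $\chi(0,t)\le Ct$ for $t\le1/2$, we have $A\le C\theta^{-3}$ for $\theta\ge1$. For the lower bounds, put $\delta=1/(1+|\theta|)$.

- If $\theta\le0$, restrict to $u\le\delta/4$ and $t\ge1-\delta/4$. This gives $A\ge c\delta e^{-2\theta}$ and $B\ge c\delta^2e^{-2\theta}$.
- If $\theta\ge0$, restricting to $t\le\delta$ gives $A\ge c\delta^3$. Restricting to $\delta/2\le1-u\le\delta$ and $1-t\le\delta/4$ gives $B\ge c\delta^2$.

Now (A.3)–(A.5) follow from $\sigma_k^2=2\gamma_{k+1}^2(AX_k^2+B)$ and $v_\theta(1)\le C\delta e^{2\theta^-}$.

The symmetrized kernel of the double integral is continuous on $[0,1)^2$, vanishes on the diagonal, and is not zero. It is therefore not negative semidefinite, so it has a positive eigenvalue. Thus $S_\theta=\lambda\xi^2+b\xi+R$, where $\lambda>0$, $\xi$ is standard normal and $R$ is independent of $\xi$. The density of $\lambda\xi^2+b\xi$ decays at most exponentially at $+\infty$. Restricting $R$ to a bounded set proves the remaining claim. ∎

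For $\theta\in\Theta_l$, the Brownian increments and the end point form a Gaussian vector under $\pi_\theta^l(\cdot|x)$. Its mean is linear in $x$, and its covariance does not depend on $x$. Moreover, $S_\theta^l$ is a homogeneous quadratic form in this vector and $x$. Hence
$$\operatorname{Var}(S_\theta^l)=A^lx^2+B^l,\qquad \mathbb E[(x')^2]=\rho^lx^2+v^l .$$
Apply Lemma A.1 with $x\in\{0,1\}$, together with (A.1) and the Cauchy–Schwarz inequality. We obtain $c_0\in(0,1/10]$ such that, for large $l$ and $|\theta|\le c_0\log N$,
$$\theta\in\Theta_l,\qquad |A^l-A|+|B^l-B|+|\rho^l-e^{-2\theta}|+|v^l-v_\theta(1)|\le N^{-1/6}.\tag{A.7}$$

**Lemma A.3.** *For large $l$, the interval $[-N^{1/3},-3\log N]$ does not meet $\Theta_l$.*

*Proof.* Use the coordinates $y_j=X_j^{\theta,l}$ for $j<N$ and $y_N=x'$. This change of variables has unit Jacobian. With $r_j=G(t_j)y_N-H(t_j)y_j$, the un-normalized density is proportional to $e^{-\mathcal Q/2}$, where
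$$\mathcal Q(y_0,\dots,y_N)=\frac1\Delta\sum_{j=0}^{N-2}(y_{j+1}-y_j+\theta y_j\Delta-r_j\Delta)^2+2(\theta-\kappa)\Delta\sum_{j=0}^{N-1}y_jr_j+\frac{r_0^2}{H(0)} .$$
It suffices to find a point with $y_0=0$ at which $\mathcal Q<0$.

Let $\theta=-M$ lie in the stated interval. Put $\mu=N\log(1+M\Delta)\in[M-1,M]$ and $m=\mu+\kappa$. First take $y_j=y(t_j)$ with $y(t)=e^{-\mu(1-t)}$, so that $y_{j+1}=(1+M\Delta)y_j$. Then $r_j=r(t_j)$, where
$$r(t)=G(t)-H(t)y(t)=(1-t)G(t)\int_0^me^{-u(1-t)}du\ge0 .$$
We have $r(0)\le C$, $r(1)=m$ and $|r^{(i)}|\le Cm^{i+1}$ for $i\le2$.

Let $\phi=r^2-2myr$. By (A.6), $(r^2/H)'=\phi$, so $r(0)^2/H(0)=-\int_0^1\phi$. Since $M\ge\mu$,
$$\mathcal Q\le\Delta\sum_{j=0}^{N-1}\phi(t_j)-\int_0^1\phi-\Delta\,r(t_{N-1})^2 .$$
Here $\phi(0)\le C$, $\phi(1)=-m^2$ and $|\phi''|\le Cm^4$. The error bound for the trapezoidal rule gives
$$\mathcal Q\le\tfrac12\Delta(C+m^2)-\Delta m^2+C\Delta^2m^4\le-\tfrac14\Delta m^2 .$$
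Now replace $y_0=e^{-\mu}\le eN^{-3}$ by zero. The terms containing $y_0$ have coefficients $\mathcal O(N)$ and involve only $y_0,y_1,y_N\in[0,1]$. So $\mathcal Q$ changes by $\mathcal O(N^{-2})$ and remains negative. ∎

### A.3 Large Values of the Parameter

Call a time $k\ge T$ *regular* if $Z_k=|\theta_k|$. Call it *hot* if it is regular, $\theta_k<0$ and $k+1\le e^{|\theta_k|/8}$.

**Lemma A.4.** *Suppose that $k$ is regular and $M=|\theta_k|$ is large. Each of the following conclusions holds with conditional probability at least $1-C/M$.*

1. *If $\theta_k>0$, then $\theta_j\ge M/2$ and $Z_j\le2M$ for all $j\ge k$.*
2. *If $k$ is hot, then $k+1$ is regular and $e^{M/2}\le|\theta_{k+1}|\le e^{2M}$. In this case $\theta_{k+1}$ has the sign of the increment, and $k+1$ is hot if that sign is negative.*

*Part 2 also holds for **MPD** when $M\le c_0\log N$.*

*Proof.* For part 1, let $\varsigma$ be the first $j\ge k$ with $|\theta_j-M|>M/2$. For $k\le j<\varsigma$ we have $\mathbb E_j[X_{j+1}^2]\le e^{-M}X_j^2+1$. Hence
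$$\sum_{j>k}\gamma_{j+1}^2\mathbb E_k[X_j^2;\,j\le\varsigma]\le CM^4e^{-M}+C\le C .$$
By (A.5), $\mathbb E_k\sum_{k\le j<\varsigma}\sigma_j^2\le CM$. Doob's inequality gives $\mathbb P_k(\varsigma<\infty)\le C/M$. The last display and Markov's inequality give the bound on $Z_j$.

For part 2, (H) and (A.3) give $e^{3M/4}\le\sigma_k\le CM^2e^M$. By (A.1) and (A.4), at any time $k\ge T$,
$$\mathbb P_k\big(|\theta_{k+1}|\le\sigma_k^{4/5}\ \text{ or }\ \gamma_{k+2}|X_{k+1}|>\sigma_k^{8/5}\big)\le C\sigma_k^{-1/10}+C(1+|\theta_k|)\sigma_k^{-6/5}.\tag{A.8}$$
Also $\mathbb P_k(|\theta_{k+1}|>e^{2M})\le C\sigma_k^2e^{-4M}$. This proves part 2. By (A.7), the bounds (A.3) and (A.4) hold for **MPD** on $[-c_0\log N,0]$, so the same proof applies to it. ∎

**Lemma A.5.** *For large $a$,*
$$\mathbb E\sum_{T\le k<\tau_a}\min(\sigma_k^2,a^2)\le Ca^2.\tag{A.9}$$
*Outside an event of probability at most $Ca^{-1/8}$, if $T<\tau_a<\infty$ then $\tau_a$ is regular and $|\theta_{\tau_a}|\le e^{2a}$.*

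*Proof.* Let $f(y)=\min(y^2,4a^2)$. For $|y|\le a$ and all $d$,
$$\tfrac12\{f(y+d)+f(y-d)\}-f(y)\ge\min(d^2,a^2).$$
By symmetry and (A.1), $\mathbb E_kf(\theta_{k+1})-f(\theta_k)\ge c\min(\sigma_k^2,a^2)$ for $T\le k<\tau_a$. Summing proves (A.9).

For such $k$, consider the two events
$$\{\gamma_{k+2}|X_{k+1}|>(a\vee|\theta_{k+1}|)^2\},\qquad\{|\theta_{k+1}|>e^{2a}\}.$$
If $\sigma_k\le a^{5/4}$, the first has conditional probability at most $C\sigma_k^2/a^3$, by (A.4). If $\sigma_k>a^{5/4}$, it has conditional probability at most $Ca^{-1/8}$, by (A.8). The second has conditional probability at most $C\sigma_k^2e^{-4a}$, and $\sigma_k^2\le Ca^4e^{2a}$.

In every case the bound is at most $Ca^{-1/8}\min(1,\sigma_k^2/a^2)$. By (A.9), with probability at least $1-Ca^{-1/8}$ neither event occurs for any $T\le k<\tau_a$. Taking $k=\tau_a-1$ proves the claim. ∎

### A.4 Long-Time Behaviour

The next lemma takes the place of a forgetting assumption. Its Lyapunov function is modelled on the martingale $W_t^3/3-\int_0^tW_s\,ds$. The underlying fact is that integrated Brownian motion is unlikely to stay on one side of a level for long; see [11].

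**Lemma A.6.** *Let $\beta>0$ be small and $n\ge T$. Suppose that $\theta_n\ge-\beta^2$ and $U_n\le\beta^4$. Then, with $\delta=C(\log(1/\beta))^{-c}$,*
$$\mathbb P_n\Big(\sup_{k\ge n}|\theta_k-\theta_n|>\delta\Big)\le\delta .$$
*The same holds for **MPD** if also $|\theta_n^l|+1\le c_0\log N$ and $N^{-1/6}\le\beta^2$.*

*Proof.* All steps considered below start within distance one of $\theta_n$, so (A.7) is available for **MPD**. Let $\rho_k$ be the coefficient of $X_k^2$ in $\mathbb E_k[X_{k+1}^2]$. There are $c_1,c_2>0$ such that $\sigma_k^2\le c_2w_k$ if $\theta_k\ge-1$, and $\sigma_k^2\ge c_1w_k$ if $|\theta_k|\le1$.

Fix a smooth non-increasing function $\psi$ such that $\psi'$ has compact support, $\psi(+\infty)=0$, and
$$\psi''=-8/c_1\ \text{ on }[-1,1],\qquad \psi''\le1/c_2\ \text{ on }[1,\infty).$$
For example, take $\psi'(y)=-8(y+2)/c_1$ on $[-1,1]$ and extend it so that it returns to zero slowly.

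*One scale.* Let $b\ge\beta$ be small. Suppose that $\theta_m\ge-b^2$ and $U_m\le b^4$. Let $\varsigma$ be the first $k\ge m$ at which
$$\theta_k<-b,\qquad U_k>b^{5/2}\qquad\text{or}\qquad|\theta_k-\theta_m|>b^{1/2}.$$
For $m\le k<\varsigma$ we have $\mathbb E_k[X_{k+1}^2]\le\rho_kX_k^2+2$, and hence
$$\mathbb E_kU_{k+1}-U_k\le(\rho_k-1)w_k .$$
Here $\rho_k-1\le3b$ if $|\theta_k|\le b$, and $\rho_k-1\le-b$ if $\theta_k>b$.

Put $F_k=U_k+b^3\psi(\theta_k/b)\ge0$. Since $w_k\le U_k\le b^{5/2}$, Taylor's formula and (A.1) give
$$\mathbb E_kF_{k+1}-F_k\le(\rho_k-1)w_k+\tfrac12b\,\psi''(\theta_k/b)\sigma_k^2+Cb^{5/4}w_k\le-\tfrac14bw_k .$$
Also $F_m\le b^4+b^3\psi(-b)\le(1-p)b^3\psi(-1)$ for a constant $p>0$.

By optional stopping, the first type of exit has probability at most $1-p$, and the second at most $Cb^{1/2}$. Moreover $\mathbb E_m\sum_{m\le k<\varsigma}w_k\le Cb^2$. By Doob's inequality, the third type therefore has probability at most $Cb$.

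*Iteration.* If only the first type of exit occurs, then $\theta_\varsigma\ge-b^2-b^{1/2}\ge-b^{2/5}$ and $U_\varsigma\le b^{4/5}$. We may then restart at time $\varsigma$ with $b^{1/5}$ in place of $b$.

Start with $b=\beta$ and allow $J$ stages, where $J$ is the largest integer with $25^J\le\log(1/\beta)$. Every scale used is at most $\bar b=\exp(-\sqrt{\log(1/\beta)})$. Outside an event of probability at most $(1-p)^J+CJ\bar b^{1/2}$, one of these stages never ends and the total displacement is at most $J\bar b^{1/2}$. ∎

Define the stopping time
$$\nu_a=\inf\{k\ge T:\ \theta_k\ge-a^{-2},\ U_k\le a^{-4}\}.$$
Fix $q\ge14$ with $q(2\alpha-1)\ge5$.

**Lemma A.7.** *For large $a$, $\mathbb P(\nu_a\wedge\tau_a>a^q)\le C/a$.*

*Proof.* Put $m=\lceil a^3\rceil$. The interval $[a^q/2,a^q]$ contains at least $ca^{q-3}$ disjoint blocks of $2m+1$ consecutive integers. By (A.9), one deterministic block $I=\{k_0,\dots,k_0+2m\}$ satisfies
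$$\mathbb E\sum_{k\in I,\ k<\tau_a}\min(\sigma_k^2,1)\le Ca^{5-q}.$$
So, outside an event of probability at most $C/a$, we have $\sigma_k^2\le a^{-8}$ for all $k\in I$ with $k<\tau_a$. For these $k$, (A.3) and (H) give $U_k\le Ca^{-5}\le a^{-4}$. It remains to bound the probability of
$$\mathsf D=\{\tau_a>a^q,\ \theta_k<-a^{-2}\text{ for all }k\in I\}.$$

Let $\lambda_0=a^{-2}/2$ and $0<\lambda\le\lambda_0$. Suppose that $\theta_k=-M<-a^{-2}$. Then $v=v_{-M}(1)\ge1$ and $1+2\lambda v\le(1+e^{2M})/2$. Since $\tanh M\ge\lambda_0$,
$$\mathbb E_ke^{-\lambda X_{k+1}^2}=\frac{1}{\sqrt{1+2\lambda v}}\exp\Big(-\frac{\lambda e^{2M}X_k^2}{1+2\lambda v}\Big)\le\frac{e^{-\lambda(1+\lambda_0)X_k^2}}{\sqrt{1+2\lambda}} .$$
Apply this backwards along $I$, with $\lambda=\lambda_0(1+\lambda_0)^{-\max(j-m,0)}$ at time $k_0+j$. We obtain
$$\mathbb E\big[\exp\{-\lambda_0(1+\lambda_0)^{-m}X_{k_0+2m}^2\};\,\mathsf D\big]\le(1+2\lambda_0)^{-m/2}\le e^{-ca}.$$
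On $\mathsf D$ we have $X_{k_0+2m}^2\le Ca^{4+2q}$, while $(1+\lambda_0)^{-m}\le e^{-ca}$. The exponential on the left is therefore at least $1/2$, and $\mathbb P(\mathsf D)\le2e^{-ca}$. ∎

**Proposition A.8.** *Outside an event of negligible probability, the following hold.*

1. *We have $\tau_a>T$. If $\tau_a>a^q$, then $\nu_a\le a^q$ and $\sup_{k\ge\nu_a}|\theta_k-\theta_{\nu_a}|\le\mathsf n(a)$.*
2. *If $\tau_a<\infty$, then $Z_{\tau_a}=|\theta_{\tau_a}|\le e^{2a}$. If also $\theta_{\tau_a}<0$, then $\theta_{\tau_a+1}$ has the sign of $\theta_{\tau_a+1}-\theta_{\tau_a}$.*
3. *If $\tau_a<\infty$, there is a first time $\varsigma\ge\tau_a$ with $\theta_\varsigma>0$. For all $k\ge\varsigma$, we have $\theta_k\ge a/2$ and $Z_k\le2Z_\varsigma$.*

*Proof.* Let $k<T$ and $|\theta_k|\le K$, with $K$ large. Lemma A.1 gives $\mathbb P_k(|\theta_{k+1}|>\exp^{(2)}(K))\le1/K$. Iterating from $K=\log^{(2T)}a$ shows that $\mathbb P(\tau_a\le T)$ is negligible. The rest of part 1 follows from Lemma A.7, and from Lemma A.6 at time $\nu_a$ with $\beta=1/a$.

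Lemma A.5 gives the first statement of part 2. If $\theta_{\tau_a}<-a$, part 1 forces $\tau_a\le a^q$, so $\tau_a$ is hot. Apply Lemma A.4(2) repeatedly until the first positive increment, which occurs almost surely by symmetry. The successive values of $|\theta_k|$ are at least $a,e^{a/2},\dots$, so the exceptional probabilities sum to at most $C/a$.

For either sign of $\theta_{\tau_a}$, the time $\varsigma$ is thus regular and $\theta_\varsigma>a$. Lemma A.4(1) completes the proof. ∎

### A.5 Proof of Theorem 4.1

*Upper bound.* Put $p(a)=\mathbb P(\tau_a<\infty)$ and $p^-(a)=\mathbb P(\tau_a<\infty,\ \theta_{\tau_a}<0)$. Work on the event of Proposition A.8, and suppose that $Z$ first exceeds $e^{2a}$ at a time when $\theta<0$. This time is later than $\tau_a$, by part 2. By parts 2 and 3, both $\theta_{\tau_a}$ and the following increment must be negative. Symmetry gives
$$p^-(e^{2a})\le\tfrac12p^-(a)+\mathsf n(a).$$
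If $\theta_{\tau_a}>0$, then $Z$ never exceeds $2e^{2a}$. Hence $p(2e^{2a})\le p^-(a)+\mathsf n(a)$.

Take $a_0$ large and $a_{j+1}=e^{2a_j}$. Then $\exp^{(j)}(a_0)\le a_j\le\frac14\exp^{(j)}(4a_0)$, so $\log^*a_j=j+\mathcal O(1)$ and $\sum_j2^j\mathsf n(a_j)<\infty$. It follows that $p^-(a_j)\le C2^{-j}$ and $p(a_{j+2})\le C2^{-j}$. As $p$ is non-increasing,
$$\mathbb P(\tau_a<\infty)\le C\,2^{-\log^*a}.\tag{A.10}$$

*Convergence.* By (A.10) and Proposition A.8(1), the following hold with probability tending to one as $a\to\infty$:
$$\sup_k|\theta_k|\le a,\qquad\limsup_k\theta_k-\liminf_k\theta_k\le2\mathsf n(a),\qquad\liminf_k\theta_k\ge-a^{-2}-\mathsf n(a).$$
So $\theta_k\to\theta^\star\in[0,\infty)$ almost surely. The upper tail bound follows from (A.10).

*Lower bound.* For large $M$, let
$$\mathsf E_0=\{|X_{T+1}|<1,\ M<-\theta_{T+1}<2M\}.$$
Condition on the first $T$ steps. With positive probability, $|X_{T+1}|<1$ and $S_{\theta_T}(\omega_{T+1})$ lies in a fixed bounded set. Apply Lemma A.2 to the independent draw $\omega_{T+1}'$. It gives a finite $L=L(\theta_T)$ such that
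$$\mathbb P_T(\mathsf E_0)\ge e^{-LM}\qquad\text{for }M\ge L.\tag{A.11}$$
In particular, $\mathbb P(\mathsf E_0)>0$ for all large $M$.

Define intervals $I_j=[\underline M_j,\overline M_j]$ by
$$I_0=[M,2M],\qquad\underline M_{j+1}=e^{\underline M_j/2},\qquad\overline M_{j+1}=e^{2\overline M_j}.$$
By induction, $\underline M_j\ge4\exp^{(j)}(M/4)\ge4\exp^{(j)}(1)$. Let $\mathsf E_j$ be the part of $\mathsf E_0$ on which, for each $i\le j$, the time $T+1+i$ is hot and $-\theta_{T+1+i}\in I_i$. By Lemma A.4(2) and symmetry, on $\mathsf E_0$,
$$\mathbb P_{T+1}(\mathsf E_j)\ge\prod_{i<j}\Big(\frac12-\frac C{\underline M_i}\Big)\ge2^{-j-1}.\tag{A.12}$$
Given $\mathsf E_j$, Lemma A.4 shows that $\theta^\star\ge\underline M_{j+1}/2$ with probability at least $1/4$. Fixing $M$ and taking $j=\log^*t$ proves the lower bound.

*Moments.* Let $n=T+1+j$ with $j\ge2$. By (A.11) and (A.12),
$$\mathbb E_T|\theta_n|^p\ge2^{-j-1}e^{-LM}\exp(pe^{M/2}/2)$$
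for all large $M$. The right side tends to infinity with $M$. ∎

### A.6 Proof of Theorem 4.2

*Upper bounds.* Take $a=l^{1/(2q+3)}$, so that $\log^*a=\log^*N+\mathcal O(1)$. If $k<\tau_a$ and $k\le a^q$, then $|\theta_k|$ and $|X_k|$ are at most $K=Ca^{q+2}$. Let $\Lambda=e^{CK}$ be the factor in Lemma A.1. Our choice of $a$ gives $\Lambda^{3a^q+3}=e^{o(l)}$.

At each step, couple each of the two draws maximally, independently and conditionally on the joint past. Each algorithm is then Markov in the joint filtration. Suppose that, at a time $k$ as above,
$$X_k^l=X_k,\qquad|\theta_k^l-\theta_k|+\Delta^{1/3}\le\Lambda^{3k}\Delta^{1/3}.\tag{A.13}$$
Lemma A.1 applies with $\eta\le\Lambda^{3k+1}\Delta^{1/3}\le\Delta^{1/4}$. Both pairs of draws coincide with probability at least $1-2\eta$. By Chebyshev's inequality, outside a further event of probability at most $2\Lambda^{-2}$, both pairs of scores differ by at most $\Lambda\eta$. Then (A.13) holds at time $k+1$, because $1+2\gamma_1\Lambda^2\le\Lambda^3$.

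The exceptional probabilities sum to at most $C/a$. Outside these events,
$$X_k^l=X_k,\qquad|\theta_k^l-\theta_k|\le\Delta^{1/4}\qquad\text{for all }k\le a^q\wedge\tau_a.\tag{A.14}$$

If $\nu_a\le a^q$, $\nu_a<\tau_a$ and the coupling has succeeded up to $\nu_a$, then Lemma A.6 applies to **MPD** at time $\nu_a$ with $\beta=2/a$. Also $[-a-2,a+2]\subset\Theta_l$, by (A.7). Combine this with Proposition A.8(1). Outside an event of probability $\mathsf n(a)$,
$$\tau_a=\infty\quad\Longrightarrow\quad\zeta_l=\infty\ \text{ and }\ \sup_k|\theta_k^l-\theta_k|\le\mathsf n(a).\tag{A.15}$$
Since $\mathsf n(a)=o(\varepsilon_l)$, (A.10) gives part 3 and the upper bound in part 1.

*Lower bounds.* We need a run of hot times that jumps from the range of (A.7) directly into the interval of Lemma A.3. Fix a large $M$. Construct $(I_j)$ from $M$ as in Section A.5, and $(I_j')$ in the same way from $M^3$. By induction,
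$$\overline M_j^{\,2}<\underline M_j',\qquad(\overline M_j')^2<\underline M_{j+1}.$$
Indeed, these inequalities hold for $j=0$, and $u^2<v$ with $u\ge8$ implies $e^{4u}<e^{v/2}$.

For large $l$, the window $[c_0\log N,4\log N]$ lies in an interval of the form $[y,y^2]$. It therefore meets at most one of all these intervals. Choose a family that misses the window, and call it $(I_j)$.

Let $j$ be the first index with $\overline M_j>c_0\log N$. Then $j\ge1$ and
$$\underline M_j>4\log N,\qquad\overline M_j=e^{2\overline M_{j-1}}\le N^{1/5}.$$
In particular, $j\le\log^*N$.

Define $\mathsf E_i^l$ for **MPD** as $\mathsf E_i$ was defined, requiring also that $\zeta_l>T$. The event $\mathsf E_0$ is given by strict inequalities, so (A.14) yields $\liminf_l\mathbb P(\mathsf E_0^l)\ge\mathbb P(\mathsf E_0)>0$ for both families. The intervals $I_0,\dots,I_{j-1}$ lie below $c_0\log N$. Hence Lemma A.4(2) applies to **MPD** at the corresponding steps, and as in (A.12),
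$$\mathbb P(\mathsf E_j^l)\ge c\,2^{-j}\ge c\,\varepsilon_l .$$
By Lemma A.3, **MPD** breaks down on $\mathsf E_j^l$. This completes part 1.

On the same event, $\theta_n^l\le-2$ for all large $n$. By Theorem 4.1, $\mathbb P(\theta_n\le-1)\to0$. Every coupling therefore satisfies
$$\liminf_n\check{\mathbb P}(|\theta_n^l-\theta_n|\ge1)\ge c\,\varepsilon_l,$$
which proves part 2. ∎

### A.7 Proof of Theorem 4.3

For part 1, put $j=\log^*N+m+1$, so that $n=T+1+j$. Let $t=\exp^{(m+1)}(N)$. Then $\underline M_j\ge4t$, and (A.12) gives $\mathbb P(\theta_n\le-4t)\ge c\,2^{-j}$. For large $l$ we have $nN\le e^N$, so $\mathbb P(|\hat\theta_n^l|>t)\le\Delta_l=o(2^{-j})$. Subtracting these probabilities proves the claim.

For part 2, take $a$ as in Section A.6. By Proposition A.8(3), $\mathbb P(\tau_a<\infty,\ \theta^\star<a/2)\le\mathsf n(a)$. For large $l$, $\varphi$ vanishes on $[a/2,\infty)$. Together with (A.15), this gives
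$$\liminf_n\mathbb E[\varphi(\theta_n^l);\,\zeta_l>n]\ge\mathbb E[\varphi(\theta^\star);\,\tau_a=\infty]-o(\varepsilon_l)=\mathbb E[\varphi(\theta^\star)]-o(\varepsilon_l).$$
Divide by $\lim_n\mathbb P(\zeta_l>n)$, which is positive and at most $1-c\,\varepsilon_l$ by Theorem 4.2. ∎

### A.8 Proof of Proposition 4.4

The first phase of the exact method is deterministic. For $k\ge T$, with $\xi=\xi_{k+1}$ standard normal and $\vartheta=\vartheta_k$,
$$X_{k+1}=e^{-\vartheta}X_k+v_\vartheta(1)^{1/2}\xi,\qquad\vartheta_{k+1}=\vartheta-\gamma_{k+1}\{g(\vartheta)X_k\xi+h(\vartheta)(\xi^2-1)\}.$$
Here $g(\theta)=\{2\theta/(e^{2\theta}-1)\}^{1/2}$ and $h(\theta)=-\frac12\partial_\theta\log v_\theta(1)\in(0,1)$.

Write $M_k=|\vartheta_k|$ and $y_k=\gamma_{k+1}|X_k|$. Fix a large constant $M_*$. Call $k$ *primed* if $\vartheta_k<0$ and $y_k\ge M_k\ge k+M_*$.

The time $T+2$ is primed with positive probability. To see this, take $\xi_{T+1}\in[R,R+1]$ with $R$ large, so that $-\vartheta_{T+1}\asymp R^2$ and $X_{T+1}\asymp R$. If also $|\xi_{T+2}|\le R^{-2}$, then $\vartheta_{T+2}=\vartheta_{T+1}+\mathcal O(1)$ and $|X_{T+2}|\ge e^{M_{T+1}}$.

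Suppose that $k$ is primed and $M_k^{-1/4}\le|\xi|\le M_k^{1/4}$. We have $g(\vartheta_k)\asymp M_k^{1/2}$ and $c/M_k\le\gamma_{k+2}/\gamma_{k+1}\le1$. The recursion gives
$$10y_k\le M_{k+1}\le M_ky_k,\qquad e^{M_k/2}y_k\le y_{k+1}\le2e^{M_k}y_k,$$
and $\vartheta_{k+1}$ has the sign of $-X_k\xi$. Each sign occurs together with these bounds with probability at least $\frac12-CM_k^{-1/4}$.

If the sign is negative, $k+1$ is primed. Along such a run, $M_{k+1}\ge10M_k$ and $M_{k+2}\ge e^{M_k/2}$. So, with probability at least $c\,4^{-j}$, the time $k=T+2+2j$ is primed and $M_k\ge4\exp^{(j)}(1)$.

With conditional probability at least $1/4$, the next step satisfies the displayed bounds with $M:=\vartheta_{k+1}>0$. Then $y_{k+1}\le e^{2y_k}\le e^{M/5}$. While $\vartheta_i\ge M/2$, the next increment is centred with variance at most $\gamma_{i+1}^2(e^{-M/2}X_i^2+2)$, and $\mathbb E_i[X_{i+1}^2]\le e^{-M}X_i^2+1$. The expected sum of these variances is therefore at most $C$.

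By Doob's inequality, $\vartheta_i\ge M/2$ for all $i>k$ with conditional probability at least $1-C/M^2$. Taking $j=\log^*t$ completes the proof. ∎
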